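# Tight Order Bounds for Continuous Dynamic Safety Controllers of Discrete-Time General Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Samari and Lavaei synthesize safety controllers for discrete-time general nonlinear systems by adding one integrator, and they propose bounded disturbances and infinite horizons as next steps. We determine how many controller states are needed in the worst case when the controller is *continuous*, as theirs is, even if the model is known and the whole state is measured.

Without disturbances, the answer is exactly the plant dimension $n$. Whenever some continuous controller is safe, one of order $n$ is safe, and a smooth single-input plant with a quadratic control barrier certificate (CBC) needs all $n$ states.

With disturbances, no bound in terms of the dimension exists. We give a cubic five-state plant with a robust CBC for which, at every disturbance bound $0<\delta\le10^{-4}$, the least order ensuring safety for $T$ steps is $\Theta(\delta^2T)$, up to an additive constant. A continuous controller with unbounded memory keeps this plant safe forever, but *no continuous controller of finite order does*. Linear growth in $T$ is the fastest possible, and it also occurs on an open set of seven-state plants with disturbances on every state.

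## 1 Introduction

A control barrier certificate guarantees that a safe input exists at each state. It does not guarantee that this input can be chosen continuously. Synthesis methods based on polynomials, smooth dictionaries or neural networks return continuous laws, so they may need controller memory even when the whole state is measured.

Samari and Lavaei [1] use such memory. They add one integrator to a plant $x^+=Af(x,u)$ with $m$ inputs and learn from data a controller $u^+=\mathcal Kf(x,u)$, which is smooth and has order $m$. Their guarantee covers a finite horizon without disturbances, and they leave both extensions to future work. We ask how far this architecture can go if the data, the certificate and the number of integrators are all unrestricted.

**State-of-the-art.** If discontinuous laws are allowed, static state feedback suffices for safety [2]. For linear plants with bounded disturbances, optimal *linear* state feedback can have arbitrarily high order [3], but continuous static nonlinear feedback performs as well [4].

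For nonlinear plants, topology can rule out continuous static feedback, both for stabilization [5, 6] and for safety [7, 8]. It also rules out continuous motion planning on spheres [9]. Memory is a known remedy: an added integrator can restore continuous stabilizability [10], and hybrid memory is used to lift attitude paths [11]. We know of no earlier lower bound, growing with the dimension or the horizon, on the order of continuous nonlinear safety controllers with full state measurement.

**Primary contributions.** Consider plants that some continuous controller keeps safe.

1. Without disturbances, the worst-case order is exactly $n$, already for smooth plants with one input (Theorem 1).
2. For one explicit cubic plant with disturbance bound $0<\delta\le10^{-4}$, the least order grows like $\delta^2T$. No finite order gives infinite-horizon safety (Theorem 2).
3. For a second plant, disturbed in every state at a fixed level, linear growth survives every sufficiently small uniform perturbation of the dynamics (Theorem 3).

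The first result combines a folded input nonlinearity, in the spirit of [5], with the Borsuk–Ulam theorem, used as in nonlinear approximation [12]. The other two rest on a classical fact: the loop space of a sphere has homology in arbitrarily high degrees [13, 14]. Our contribution is to turn these facts into bounds on controller order and to give matching controllers.

**Organization.** Section 2 defines the systems and controllers. Section 3 gives general upper bounds and settles the disturbance-free case. Section 4 treats bounded disturbances, and Section 5 concludes.

## 2 General Nonlinear Framework

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\hat y=y/|y|$, and $\angle(a,b)$ for the angle between nonzero vectors. The unit sphere in $\mathbb R^3$ is $S^2$, and $e=(1,0,0)$. Two non-antipodal points of $S^2$ are joined by a unique shortest arc. We traverse it at constant speed, so it depends continuously on its endpoints.

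We use two elementary estimates. If $|a|\ge0.8$ and $|d|\le0.1$, then
$$\angle(a+d,a)\le\arcsin(|d|/|a|)\le2|d|.\tag{1}$$
If also $|a|\le1$, $|r|=1$, $0\le f\le0.1$ and $\psi=\angle(a,r)$, then
$$\angle(a+fr,r)\le\psi-0.9f\sin\psi.\tag{2}$$
Indeed, adding $fr$ turns $a$ toward $r$ through an angle whose sine is $f\sin\psi/|a+fr|$.

### 2.2 Systems and Barrier Certificates

We begin with the system class of [1], extended by an additive disturbance.

**Definition 1 (dt-GNS).** A discrete-time general nonlinear system is
$$x^+=F(x,u)+w,\qquad x\in\mathcal X\subseteq\mathbb R^n,\quad u\in U\subset\mathbb R^m,\quad w\in W.\tag{3}$$
Here $F$ is continuous, $U$ is closed and convex, and $W$ is compact. The state set $\mathcal X$ is closed and satisfies $F(\mathcal X\times U)+W\subseteq\mathcal X$. A compact initial set $\mathcal X_{\mathrm o}\subset\mathcal X$ and an unsafe set $\mathcal X_1\subset\mathcal X$ are given.

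A controller is *$T$-horizon safe* if $x(k)\notin\mathcal X_1$ for all $0\le k<T$, all $x(0)\in\mathcal X_{\mathrm o}$ and all disturbance sequences. We allow $T=\infty$.

**Definition 2 (CBC).** A smooth function $\mathbb B:\mathcal X\to\mathbb R_{\ge0}$ is a *CBC* if there are $\eta<\gamma$ such that $\mathbb B\le\eta$ on $\mathcal X_{\mathrm o}$, $\mathbb B\ge\gamma$ on $\mathcal X_1$, and
$$\forall x\in\mathcal X\ \ \exists u\in U\ \ \forall w\in W:\qquad \mathbb B(F(x,u)+w)\le\mathbb B(x).$$

This is the robust form of the certificate in [1], with zero slack. Choosing such an input at each state gives a static feedback, possibly discontinuous, that is safe forever.

### 2.3 Continuous Dynamic Controllers

**Definition 3 (Controller Order).** A *continuous causal controller* is a sequence of continuous maps $\pi_k:\mathcal X^{k+1}\to U$, applied as $u(k)=\pi_k(x(0),\dots,x(k))$. A *continuous controller of order $q$* has the form
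$$z^+=g(x,z),\qquad u=h(x,z)\in U,\qquad z(0)=\iota(x(0))\in\mathbb R^q,\tag{4}$$
with $g,h,\iota$ continuous. We denote by $q^*(T)$ the least order of a $T$-horizon safe controller (4), with $q^*(T)=\infty$ if there is none.

**Remark 1 (Adding Integrators).** A chain of $r$ integrators per input, closed by a continuous virtual feedback, has order $rm$. The controller of [1] is the case $r=1$. If such a controller respects the input constraints, projecting its output onto $U$ changes nothing, so (4) covers it. Our lower-bound proofs also apply unchanged when $g$ and $h$ depend on time.

> **Problem 1.** Suppose that some continuous causal controller is $T$-horizon safe for (3). How large can $q^*(T)$ be?

The next lemma converts a causal controller into the form (4).

**Lemma 1 (Realization).** *Fix a continuous causal controller and a continuous recursion $z^+=g(x,z)$, $z(0)=0\in\mathbb R^q$, driven by the closed-loop state. For $k<T$, let $Z_k$ be the set of pairs $(x(k),z(k))$ that can occur. Suppose these sets are at mutual distance at least $1$, and that $(x(k),z(k))$ determines $u(k)$. Then a continuous controller of order $q$ produces the same inputs for $k<T$.*

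*Proof.* Both $(x(k),z(k))$ and $u(k)$ are continuous functions on the compact set $\mathcal X_{\mathrm o}\times W^k$. A continuous surjection between compact Hausdorff spaces is a quotient map, so $u(k)$ is a continuous function on $Z_k$. These functions combine into a continuous function on the closed set $\bigcup_kZ_k$. Extend it by Tietze's theorem and project onto $U$ to obtain $h$. ∎

By the same extension argument, it suffices to specify a causal controller on the histories that can occur.

## 3 Controller Order without Disturbances

We first give upper bounds that hold for every plant.

**Proposition 1 (Upper Bounds).** *Suppose some continuous causal controller is $T$-horizon safe.*

*(i) If $W=\{0\}$, then $q^*(T)\le n$, also for $T=\infty$.*

*(ii) For any $W$ and finite $T$, we have $q^*(T)\le nT$.*

*Proof.* For (i), choose $v\in\mathbb R^n$ with $|v|\ge1+2\max_{\mathcal X_{\mathrm o}}|x|$, and set
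$$g(x,z)=z+v+\max\{0,1-|z|\}\,x.$$
Then $z(k)=x(0)+kv$ for $k\ge1$. The sets $Z_k$ are at mutual distance at least $1$. The pair $(x(k),z(k))$ determines $k$ and $x(0)$, and hence $u(k)$, so Lemma 1 applies.

For (ii), apply Lemma 1 to a step counter and a shift register holding the previous $T-1$ states. The order is $1+n(T-1)\le nT$. ∎

We now construct a plant attaining (i). Let $\phi(t)=t^3-3t$ and $R=104\sqrt n$. Choose smooth functions $b_0,b_1:\mathbb R\to[0,1]$ such that

- $b_0=1$ on $[97,103]$ and $b_0=0$ outside $[96,104]$;
- $b_1=1$ on $[12,48]$ and $b_1=0$ outside $[11,49]$.

Consider
$$\begin{aligned}x_i^+&=x_{i+1},\qquad 1\le i<n,\\ x_n^+&=b_0(x_1)\big(30+\phi(x_1-100)\big)+R\,b_1(x_1)\big(30+\phi(u)-x_1\big),\end{aligned}\tag{5}$$
with $U=[-4,4]$ and
$$\mathcal X=[-71R,71R]^n,\qquad\mathcal X_{\mathrm o}=[97,103]^n,\qquad\mathcal X_1=\{x\in\mathcal X:\max_i|x_i|\ge R\}.$$
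The plant first passes each initial coordinate through the non-injective map $\phi$. It then requires the controller to supply a preimage of each result.

**Theorem 1 (Exact Worst-Case Order).** *For every $n\ge1$, the smooth single-input plant (5) has the CBC $\mathbb B(x)=|x|^2$. A chain of $n$ integrators with smooth virtual feedback keeps it safe forever, and $q^*(T)=n$ for all $2n+1\le T\le\infty$.*

*Proof.* **Certificate.** Take $\eta=103^2n$ and $\gamma=R^2$. It suffices to find $u\in U$ with $|x_n^+|\le|x_1|$. If $x_1\in[96,104]$, then $|x_n^+|\le82$. If $x_1\in[11,49]$, solve $\phi(u)=x_1-30$, which is possible since $\phi(U)=[-52,52]$. For all other $x_1$, we have $x_n^+=0$.

**Upper bound.** Write $x_i(0)=100+t_i$ with $t_i\in[-3,3]$. Whatever the inputs, for $1\le i\le n$,
$$x_i(n)=30+\phi(t_i),\qquad x_n(n+i)=R\big(\phi(u(n+i-1))-\phi(t_i)\big).\tag{6}$$
Use the chain $u(k+n)=b_0(x_1(k))(x_1(k)-100)$, initialized anywhere in $U^n$. It gives $u(n+i-1)=t_i$. Every coordinate therefore stays in $[0,103]$, and $x(k)=0$ for $k\ge2n$.

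**Lower bound.** Let $t_L<t_M<t_R$ be the solutions of $\phi(t)=-1$. We claim that every continuous $v:[-3,3]\to\mathbb R$ with $|\phi(v(t))-\phi(t)|<1$ satisfies
$$v(t_M)<1<v(t_R).\tag{7}$$
This follows from three applications of the intermediate value theorem.

- On $[t_R,3]$ we have $\phi(v)>-2=\phi(1)$, so $v\ne1$. Since $\phi(v(3))>17$ forces $v(3)>1$, we get $v(t_R)>1$.
- On $[-3,t_L]$ we have $\phi(v)<0<\phi(-1)$, so $v\ne-1$. Since $\phi(v(-3))<-17$ forces $v(-3)<-1$, we get $v(t_L)<-1$.
- On $[t_L,t_M]$ we again have $v\ne1$. Hence $v(t_M)<1$.

Suppose a continuous controller of order $q\le n-1$ is $(2n+1)$-horizon safe. By (6), the claim applies to $u(n+i-1)$ as a function of $t_i$, for any fixed values of the other coordinates.

The map $t\mapsto(t-1)\sqrt{t+2}$ is an increasing homeomorphism from $[-1,2]$ onto $[-2,2]$. Its inverse $\chi$ satisfies
$$\phi(\chi(a))=a^2-2,\qquad\chi(-1)=t_M,\qquad\chi(1)=t_R.$$
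For $a$ on the boundary of $[-1,1]^n$, start the plant with $t_i=\chi(a_i)$. By (6), the choices $a$ and $-a$ give the same $x(n)$.

The Borsuk–Ulam theorem [15, Corollary 2B.7] states that a continuous map $S^{n-1}\to\mathbb R^{n-1}$ identifies some antipodal pair. Hence some $a$ and $-a$ also give the same $z(n)$, and thus the same inputs from time $n$ onward. Choose $i$ with $|a_i|=1$. By (7), $u(n+i-1)$ is above $1$ in one run and below $1$ in the other, a contradiction. ∎

**Remark 2 (Scope of Theorem 1).** The proof uses that the input has no effect during the first $n$ steps. We do not claim that the exact value $n$ survives perturbations of (5).

## 4 Controller Order under Bounded Disturbances

With disturbances, the initial state no longer determines the run. We show that a continuous controller may then have to record a fixed fraction of its history.

### 4.1 An obstruction to compressing paths

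Suppose a disturbance moves a point over $S^2$, and the controller must later bring it back to $e$. The return path cannot be chosen continuously from the current position alone, because $S^2$ is not contractible. Retracing the recorded path is a continuous choice. The next lemma shows that every continuous choice needs a comparably large record.

Let $\Omega$ be the space of loops $[0,1]\to S^2$ based at $e$, with the uniform topology. Write $*$ for concatenation and a bar for reversal. For $\alpha,t\in[0,1]$, let $\lambda_\alpha(t)$ be the rotation of $e$ through the angle $2\pi t$ about the axis $(\cos\pi\alpha,\sin\pi\alpha,0)$.

The loops $\lambda_0$ and $\lambda_1$ are constant, so $\alpha$ ranges over the circle $\mathbb T=\mathbb R/\mathbb Z$. Each point of $S^2\setminus\{e\}$ equals $\lambda_\alpha(t)$ for exactly one $(\alpha,t)\in(0,1)^2$. Thus $\lambda$ identifies $S^2$ with the reduced suspension of $\mathbb T$.

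For $\alpha\in\mathbb T^j$, define
$$\Lambda_\alpha=\lambda_{\alpha_1}*\cdots*\lambda_{\alpha_j},$$
giving each factor time $1/j$. This loop is $2\pi j$-Lipschitz.

We use two published facts about singular homology with integer coefficients.

- **(H1)** Under concatenation, $H_*(\Omega)$ is the polynomial ring on the degree-one class of $\alpha\mapsto\lambda_\alpha$. In particular, $\Lambda:\mathbb T^j\to\Omega$ is nonzero on $H_j$ for every $j\ge1$. See [14] or [15, Proposition 3C.8 and Theorem 4J.1].
- **(H2)** If $O\subseteq\mathbb R^q$ is open and $j\ge\max\{q,1\}$, then $H_j(O)=0$. See [15, Proposition 3.29].

**Lemma 2 (Memory of Return Paths).** *Let $j\ge1$. For $(\alpha,\beta)\in\mathbb T^j\times[0,1]$, let $\rho_{\alpha,\beta}$ be a continuous family of paths in $S^2$ from $\Lambda_\alpha(\beta)$ to one fixed point, with $\rho_{\alpha,0}$ independent of $\alpha$. If $\mu:\mathbb T^j\to\mathbb R^q$ is continuous and $\mu(\alpha)$ determines $\rho_{\alpha,1}$, then $q\ge j+1$.*

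*Proof.* After appending a fixed path, we may assume that all the paths end at $e$. Put $\Lambda_\alpha^\beta(t)=\Lambda_\alpha(\beta t)$ and
$$\Phi_\beta(\alpha)=(\Lambda_\alpha^\beta*\rho_{\alpha,\beta})*\bar\rho_{\alpha,1}.$$
This is a homotopy of maps $\mathbb T^j\to\Omega$. Cancelling the retraced part shows that $\Phi_1$ is homotopic to $\Lambda$. By (H1), $\Phi_0$ is nonzero on $H_j$.

The loop $\Phi_0(\alpha)$ is a fixed loop followed by $\bar\rho_{\alpha,1}$, so it depends only on $\mu(\alpha)$. Since $\mu$ is a quotient map onto the compact set $C=\mu(\mathbb T^j)$, we have $\Phi_0=\Psi\circ\mu$ for a continuous $\Psi:C\to\Omega$.

By Tietze's theorem, $(z,t)\mapsto\Psi(z)(t)$ extends to a continuous map $\mathbb R^q\times[0,1]\to\mathbb R^3$ that equals $e$ at $t=0$ and $t=1$. The extension has no zero on $O\times[0,1]$ for some open $O\supseteq C$. Normalizing it extends $\Psi$ to $O$. Thus $\Phi_0$ factors through $O$, so $H_j(O)\ne0$. By (H2), $q>j$. ∎

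### 4.2 A cubic plant with no finite-order safety controller

Consider the state $x=(y,\tau,s)\in\mathbb R^3\times\mathbb R\times\mathbb R$ and the dynamics
$$y^+=G(y)+\frac{\tau}{20}u+w,\qquad\tau^+=\tau+s(1-\tau),\qquad s^+=s,\tag{8}$$
where $G(y)=\tfrac12(3-|y|^2)y$, $U=[-1,1]^3$ and $|w|\le\delta\le10^{-4}$. The regions of interest are
$$\begin{aligned}\mathcal X&=\{0.8\le|y|\le1.2\}\times[0,1]\times[0,10^{-6}],\\ \mathcal X_{\mathrm o}&=(e+[-0.1,0.1]^3)\times[0,\tfrac14]\times[0,10^{-6}],\\ \mathcal X_1&=\{x\in\mathcal X:\ y_1\le0,\ \tau\ge\tfrac12\}.\end{aligned}$$
One may read $y$ as a pointing direction and $\tau$ as the gain of an actuator that warms up at rate $s$. Once the gain reaches $1/2$, the direction must lie in the hemisphere around $e$.

On $\mathcal X$, the vector $G(y)$ is a positive multiple of $y$ with $0.93\le|G(y)|\le1$. Also $|\tau u/20+w|<0.1$. Hence $\mathcal X$ is never left, and consecutive directions $\hat y(k)$ are never antipodal. Moreover,
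$$1-\exp(-sk)\le\tau(k)\le\tau(0)+sk.\tag{9}$$
For $\delta=0$, the input $u=0$ is safe forever. Our main result describes the case $\delta>0$.

**Theorem 2 (Order Linear in the Horizon).** *Consider (8) with $0<\delta\le10^{-4}$. The plant has a CBC, and some continuous causal controller keeps it safe forever. For every finite $T$,*
$$\tfrac13\,\delta^2T-2\ \le\ q^*(T)\ \le\ 2.5\cdot10^5\,\delta^2T+4.\tag{10}$$
*In particular, $q^*(\infty)=\infty$.*

*Proof.* **Lower bound.** We may assume $\delta^2T>6$. Fix a $T$-horizon safe continuous controller of order $q$. Start from $y(0)=e$, $\tau(0)=0$ and $s=1/(T-1)\le10^{-6}$. Put
$$K=\lfloor5\delta(T-1)\rfloor,\qquad j=\lfloor\delta K/(4\pi)\rfloor\ge\tfrac13\delta^2T-2>0.$$
For $(\alpha,\beta)\in\mathbb T^j\times[0,1]$, let the disturbance enforce
$$y(k)=\Lambda_\alpha(\beta k/K),\qquad0\le k\le K,$$
and vanish from time $K$ onward. Since $G$ fixes $S^2$, this requires
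$$w(k)=y(k+1)-y(k)-\tau(k)u(k)/20,\qquad k<K.$$
This disturbance is admissible, because $|w(k)|\le2\pi j/K+sK/10\le\delta$.

By (9), $\tau(T-1)>1/2$, so safety gives $y_1(T-1)>0$. We can therefore join the points
$$\hat y(K),\ \hat y(K+1),\ \dots,\ \hat y(T-1),\ e$$
by shortest arcs, giving each arc equal time. Call the resulting path $\rho_{\alpha,\beta}$.

The family $\rho_{\alpha,\beta}$ is continuous because the controller is continuous. For $\beta=0$, the run does not depend on $\alpha$. For $\beta=1$, the plant state $x(K)$ does not depend on $\alpha$, so $\mu(\alpha)=z(K)$ determines $\rho_{\alpha,1}$. Lemma 2 gives $q>j$.

**A safe causal controller.** We treat finite and infinite $T$ together, with $1/\infty=0$. Apply
$$u(k)=\frac{200\delta}{\max\{\tau(k),200\delta\}}\,r(k),$$
where the reference $r(k)\in S^2$ is defined below. The control term in (8) is then $f(k)r(k)$, with $f(k)=\min\{\tau(k)/20,10\delta\}$. By (1), $\hat y$ turns by at most $22\delta$ per step.

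Let $H=\lfloor1/(50\delta)\rfloor$. Record the waypoints $p_i=\hat y(iH)$, and set $p_{-1}=p_0$. Consecutive waypoints are at most $22\delta H\le0.44$ apart in angle. On $[iH,(i+1)H]$, let $\Gamma$ run along the shortest arc from $p_{i-1}$ to $p_i$.

The path $\Gamma$ has speed at most $22\delta$, and $\Gamma(t)$ uses only waypoints with $iH\le t$. For $iH\le k\le(i+1)H$, the triangle inequality through $p_i$ gives
$$\angle(y(k),\Gamma(k))\le22\delta(k-iH)+22\delta((i+1)H-k)\le0.44.\tag{11}$$

The reference follows $\Gamma$ until a time $K_*$ and then retraces it slowly:
$$K_*=\frac{400\delta}{\max\{s,1/(4T)\}},\qquad\sigma(k)=\max\Big\{0,\min\Big\{k,\frac{6K_*-k}{5}\Big\}\Big\},\qquad r(k)=\Gamma(\sigma(k)).$$
If $s=0$ and $T=\infty$, set $\sigma(k)=k$. For each fixed $k$, this agrees with the value for all small $s>0$. Hence the controller is causal and continuous.

To verify safety, suppose $\tau(k_1)\ge1/2$ for some $k_1<T$. By (9), $sk_1\ge1/4$. It follows that $K_*=400\delta/s$ and $k_1>6K_*$.

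Write $\psi(k)=\angle(y(k),r(k))$. At $k_0=\lceil K_*\rceil$ we have $0\le k_0-\sigma(k_0)\le6/5$, so (11) gives $\psi(k_0)<1$. For $k\ge k_0$, (9) gives
$$\tau(k)\ge1-\exp(-400\delta)\ge200\delta,$$
so $f(k)=10\delta$. The reference now moves by at most $22\delta/5$ per step. By (1) and (2),
$$\psi(k+1)\le\psi(k)-9\delta\sin\psi(k)+2\delta+4.4\delta.$$
The right-hand side increases with $\psi(k)$ and is less than $1$ at $\psi(k)=1$. Thus $\psi(k_1)\le1$.

Finally, $r(k_1)=p_0$ and $\angle(p_0,e)<0.16$. Therefore $\angle(y(k_1),e)<\pi/2$, which proves safety.

**Upper bound.** For finite $T$, we have $\sigma(k)\le K_*\le1600\delta T$ and $H\ge1/(51\delta)$. The controller therefore uses only $p_0,\dots,p_J$, where $J=\lfloor81600\,\delta^2T\rfloor$. Store them with a counter $t^+=t+1$ and registers
$$P_i^+=P_i+\max\{0,1-|t-iH|\}\,\hat y,\qquad0\le i\le J,$$
all starting at zero. Lemma 1 gives a controller of order $3J+4$, which proves (10).

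**Certificate.** Let $V=1-\hat y_1$. Choose a smooth nonincreasing $\kappa$ with $\kappa=2$ on $[0,0.3]$, $\kappa=0$ on $[\frac12,1]$ and $|\kappa'|\le20$. Choose a smooth nondecreasing $b$ with $b=0$ on $(-\infty,\frac12]$ and $b=1$ on $[1,\infty)$. Then
$$\mathbb B=b(V-\kappa(\tau))$$
equals $0$ on $\mathcal X_{\mathrm o}$ and $1$ on $\mathcal X_1$. There are three cases for the decrease condition.

- If $\tau<1/4$, then $\tau^+<0.3$ and $\mathbb B(x^+)=0$.
- If $\angle(y,e)\le1$, take $u=0$. Then $V^+\le1-\cos(1+2\delta)<1/2$, so $\mathbb B(x^+)=0$.
- Otherwise, take $u$ to be the unit tangent at $\hat y$ to a shortest arc toward $e$. The angle to $e$ falls by at least $\arctan(1/80)-2\delta>0.012$. Hence $V$ falls by at least $1-\cos0.012>7\cdot10^{-5}$, while $\kappa(\tau)$ falls by at most $2\cdot10^{-5}$.

In each case $\mathbb B(x^+)\le\mathbb B(x)$. ∎

Theorems 1 and 2, together with Remark 1, limit the architecture of [1] regardless of the data, dictionary or certificate used.

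**Corollary 1 (Limits of Adding Integrators).** *Suppose a chain of $r$ integrators per input, with continuous virtual feedback, ensures safety and the input constraints over a horizon $T$.*

*(i) For the plant (5), $r<n$ implies $T\le2n$.*

*(ii) For the plant (8) with $0<\delta\le10^{-4}$, we have $T\le(9r+6)/\delta^2$.*

### 4.3 An open set of plants

The plant (8) has an undisturbed clock that can run arbitrarily slowly. We now remove this feature by replacing the clock with a winding number. The plant does not store this number, but continuity forces the controller to track it.

Let $\delta_0=10^{-4}$ and $\operatorname{sat}t=\max\{-1,\min\{1,t\}\}$. The state is $(\omega,\xi,p,y)\in\mathbb R\times\mathbb C\times\mathbb R\times\mathbb R^3\cong\mathbb R^7$, and the input is $(u_0,u')\in[-1,1]\times[-1,1]^3$. With $\nu=\operatorname{sat}(2\omega/\delta_0)$, the dynamics are
$$\begin{aligned}\omega^+&=w_\omega,&\xi^+&=\exp(\mathrm i\nu/100)\,\hat\xi+w_\xi,\\ p^+&=\operatorname{sat}(p+u_0/10)+w_p,&y^+&=\hat y+a(\nu,p)\,u'+w_y.\end{aligned}\tag{12}$$
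The gain $a$ is any continuous function into $[0,\frac1{20}]$ such that

- $a=\frac1{20}$ if $\nu\le\frac12$ or $p\le\frac18$;
- $a=0$ if $\nu=1$ and $p\ge\frac14$.

The set $\mathcal X$ is given by $|\omega|\le1$, $|p|\le2$ and $|\xi|,|y|\in[0.8,1.2]$. The initial set is the closed ball of radius $\delta_0$ around $(0,1,0,e)$. With $\theta=\arg\xi\in(-\pi,\pi]$, a state is safe when both of the following hold:

- **(S1)** $p$ is at distance less than $\frac14$ from $\{-1,\operatorname{sat}\theta,1\}$.
- **(S2)** If $|p|\le\frac12$ and $-\frac12\le\theta\le0$, then $y_1>0$.

Let $F_0$ denote the right-hand side of (12) at $w=0$.

**Theorem 3 (Persistence under Perturbations).** *Let $F$ be any continuous map with $|F-F_0|\le\delta_0$ on $\mathcal X\times U$, and let $W$ be the closed ball of radius $2\delta_0$ around the origin of $\mathbb R^7$. Then some continuous causal controller keeps (3) safe forever, and for every finite $T$,*
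$$3\cdot10^{-6}\,T-2\le q^*(T)\le7T.$$
*In particular, $q^*(\infty)=\infty$.*

*Proof.* Every run of this system is a run of (12) with $|w|\le3\delta_0$. Conversely, every run of (12) with $|w|\le\delta_0$ is a run of this system. It therefore suffices to construct a safe controller for (12) at level $3\delta_0$ and to prove the lower bound at level $\delta_0$. The upper bound then follows from Proposition 1.

**A safe causal controller.** Put $\delta=3\delta_0$. Let $\Theta(k)$ be the unwrapped angle of $\xi(k)$, with $\Theta(0)=\theta(0)$. It depends continuously on the history. By (1), its increments lie within $2\delta$ of $\nu/100$.

Apply $u_0=10(\operatorname{sat}\Theta-p)$. By induction, $|p-\operatorname{sat}\Theta|\le0.02$. This input is therefore admissible, and (S1) holds.

The controller also keeps a $1$-Lipschitz path $\Gamma_k:[0,\ell_k]\to S^2$ from $e$ to $\hat y(k)$. Initially this is the shortest arc, with $\ell_0=1$. At time $k$, set
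$$\ell'=\max\{0,\ell_k-20a^2\},\qquad u'=\big(\Gamma_k(\ell')-\hat y(k)\big)/a,$$
with $u'=0$ if $a=0$. Since $|u'|\le20a$, this input is admissible and is continuous at $a=0$.

Now $y(k+1)=\Gamma_k(\ell')+w_y$. Obtain $\Gamma_{k+1}$ by cutting $\Gamma_k$ at $\ell'$ and appending the shortest arc to $\hat y(k+1)$, traversed in time $2\delta$. By (1), the new path is $1$-Lipschitz, and $\ell_{k+1}=\ell'+2\delta$. All these operations are continuous in the history.

We show by induction that $\ell_k\le1+\max\{0,\Theta(k)\}$.

- If $a=1/20$, then $\ell_{k+1}\le\max\{2\delta,\ell_k-0.05+2\delta\}$, while $\Theta$ falls by at most $0.01+2\delta$.
- If $a<1/20$, then $p>1/8$ and $\nu>1/2$. Hence $\Theta(k)>0$, and $\Theta$ rises by at least $0.005-2\delta\ge2\delta$, while $\ell$ rises by at most $2\delta$.

Under the premise of (S2), we have $|\Theta|<1$, so $\Theta=\theta\le0$. Thus $\angle(y,e)\le\ell_k\le1$, and (S2) holds.

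**Continuity forces the controller to count.** Fix a $T$-horizon safe continuous controller of order $q$, and start at $(0,1,0,e)$. Consider disturbances with $w_\xi=0$, $w_p=0$ and $|w_\omega|,|w_y|\le\delta_0/2$. For these, $\Theta(k)$ is linear in the disturbance sequence. We claim that, for $k<T$,
$$\Theta(k)=0\ \Rightarrow\ |p(k)|<\tfrac14,\qquad\quad\Theta(k)\ge\tfrac12\ \Rightarrow\ p(k)>\tfrac14.\tag{13}$$

For $w=0$ we have $\theta\equiv0$. Then $p$ moves by at most $0.1$ per step and cannot cross the unsafe band $\frac14\le|p|\le\frac34$. Hence $|p(k)|<\frac14$. Now scale a given disturbance sequence by a factor increasing from $0$ to $1$. If $\Theta(k)=0$, the first implication follows by continuity.

If $\Theta(k)\ge\frac12$, the scaling makes $p(k)$ a continuous function $P(t)$ of the final unwrapped angle $t\in[0,\Theta(k)]$. Condition (S1) gives the following.

- On $[0,\frac12]$ it forbids $P(t)=t-\frac14$, so $P(\frac12)>\frac14$.
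- On $[\frac12,2\pi]$ it forbids $P(t)=\frac14$, so $P>\frac14$ there. At $t=2\pi$ this forces $P>\frac34$.
- On $[2\pi,2\pi+\frac12]$ it forbids $P(t)=\frac34$, so $P>\frac34$ there.

Repeating the last two steps with period $2\pi$, up to $t=\Theta(k)$, proves (13).

**Lower bound.** We may assume $3\cdot10^{-6}T>2$. Put
$$L=\lfloor T/2\rfloor-1,\qquad K=L-50,\qquad j=\lfloor\delta_0K/(4\pi)\rfloor\ge3\cdot10^{-6}T-2>0.$$
Choose $w_\omega$ so that $\nu(k)=1$ for $1\le k\le L$ and $\nu(k)=-1$ for $L<k\le2L$. Then $\Theta(k)\ge\frac12$ for $51\le k\le L$, so (13) gives $a=0$ at these $K$ times. Also $\Theta(2L+1)=0$, so (13) and (S2) give $y_1(2L+1)>0$.

Let $w_y$ vanish outside these $K$ times, and fix a rotation $Q$ with $Qe=\hat y(51)$. For $0\le i<K$, set
$$w_y(51+i)=Q\Lambda_\alpha(\beta(i+1)/K)-Q\Lambda_\alpha(\beta i/K).$$
Then $|w_y|\le2\pi j/K\le\delta_0/2$ and $y(L+1)=Q\Lambda_\alpha(\beta)$.

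Join $\hat y(L+1),\dots,\hat y(2L+1),e$ by shortest arcs to obtain a continuous family $\rho_{\alpha,\beta}$. For $\beta=0$, it does not depend on $\alpha$. For $\beta=1$, it is determined by $(z(L+1),p(L+1))\in\mathbb R^{q+1}$, since the other states at time $L+1$ and all later disturbances are independent of $\alpha$. Lemma 2, applied to $Q^{-1}\rho_{\alpha,\beta}$, gives $q\ge j$. ∎

**Remark 3 (Polynomial Plants).** The compact set $\mathcal X\times U$ does not contain the origin. By the Stone–Weierstrass theorem, Theorem 3 therefore covers polynomial maps without constant term, which have the dictionary form $Af(x,u)$ of [1].

## 5 Conclusion and Discussion

Adding one integrator does not capture what continuous controllers can achieve for general nonlinear systems. Without disturbances, the worst-case controller order is exactly $n$, even with one input and a quadratic CBC. With disturbances, the order can grow linearly with the horizon for a fixed plant, and it cannot grow faster.

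The two extensions proposed in [1] therefore cannot be achieved together, for all plants with a CBC, by continuous controllers of finite order. This remains true among plants that some continuous causal controller keeps safe forever. A method with both guarantees must restrict the plants, use unbounded memory, or allow discontinuous decisions. For (5) and (8), the last option requires no memory at all. The constants in Theorems 2 and 3 were not optimized, and the sharp constant in (10) remains open.
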